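# A Stackelberg Game of Flocking with Many Agents: Equilibria in Three Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequential game in which $n$ agents choose arrival times. Earlier arrivals obtain better territories, and agents arriving within a window of each other share their risk. Wang, Moharrami and Liu classified the equilibria for two agents. Treating continuous time as a limit of fine time steps, we extend their classification to any $n$, apart from boundary cases, provided that only the two strongest agents can afford to arrive a full window early. This condition is vacuous for $n=2$. Without it, we solve the game exactly when the risk is sufficiently small and the window avoids finitely many values. On an open set of parameters with high risk and one dominant territory, we show that the strongest agent obtains the best territory if $n$ is odd and the worst if $n$ is even. Finally, we give a three-agent example in which the leader arrives after the optimal time.

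## I. Introduction

Migratory birds are safer in company, yet they compete with their companions for territories once they arrive. The timing of a journey has to serve both purposes, and the best choice for one bird depends on the choices of all the others.

Kokko [1] modeled the competition alone as a sequential game, in which agents arrive in order of strength. Wang, DuBay and Liu [2] added a risk that is shared by agents arriving at the same instant. Wang, Moharrami and Liu [3] let the risk be shared within a time window and solved the resulting *flock formation game* for two agents. A later model with route selection [4] also has two agents. Sequential competition for a single prize, without shared risk, is studied in [5].

The window is what makes the game with many agents difficult. Flocks can overlap, and an agent that moves early can pull later movers after it. The gain from overtaking a rival therefore depends on the response of everyone who has yet to move. Our main tool is a solution of the contest among the remaining agents after an arbitrary history, valid when arriving earlier never reduces the value of a position. Its recursion adapts the idea of least-cost separation from signaling theory [6].

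Section II gives the model. Section III extends Theorem 1 of [3] to two unrestricted agents and any number of weak ones. Section IV allows many strong agents and treats small risk, a high-risk region, and late arrival. Section V compares the results, and Section VI concludes. Full proofs are in the Appendix.

## II. Game Model and Preliminaries

There are $n\ge2$ agents with strengths $\beta_1>\dots>\beta_n>0$, and territories of quality $E_1>\dots>E_n$. Agent $i$ chooses an arrival time $t_i$. We work with its *lead* $x_i=t_o-t_i$ over the optimal time $t_o$. Leads may be negative.

### A. Assumptions

(1) Agents commit to their leads publicly, in the order $1,\dots,n$. Agent 1 is the *leader*.

(2) Agents are ranked by decreasing lead, with ties going to the stronger agent. The agent of rank $k$ obtains $E_k$.

(3) The *flock* of Agent $i$ consists of all $j$, including $i$, with $|x_j-x_i|\le w$, where $w>0$.

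### B. The utility function and the equilibrium

Let $\kappa_i$ be the rank of Agent $i$, $m_i$ its flock size, and $r>0$ the risk. We use the utility of [3] multiplied by $\beta_i$:
$$U_i=\beta_i\left(E_{\kappa_i}-\frac r{m_i}\right)-x_i^2 .$$

In continuous time, an agent that wants to overtake another has no best response. This is handled in [3] by a "just earlier" action. We instead view continuous time as a limit of fine grids, in the spirit of [7].

Restrict leads to $h\mathbb Z$, where $h=w/M$ for a positive integer $M$. Only finitely many leads can do as well as $0$, so backward induction gives a pure subgame perfect equilibrium (SPE). A profile is the **limit equilibrium** if the outcomes of *every* sequence of pure SPEs converge to it as $M\to\infty$. Statements about its ranks and flocks hold in every pure SPE for all large $M$.

Write $y_+=\max\{y,0\}$, $\beta_{n+1}=0$, and
$$\Delta_j=E_j-E_{j+1},\qquad p_j=\sum_{l=j}^{n-1}\beta_{l+1}\Delta_l,\qquad p_n=0 .$$
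At the leads $\sqrt{p_j}$, and without risk, each agent is indifferent about overtaking its predecessor. Such a cascade goes back to [1].

### C. Key results for two agents [3]

Take $n=2$ and $w=1$. If $p_1\le1$, the leads are $(\sqrt{p_1},0)$ (Type 1). Otherwise there are three possibilities:

- the leads are $(\sqrt{p_1+\beta_2r/2},\,0)$ (Type 2);
- the leads are $((p_1+1)/2,\,(p_1-1)/2)$ (Type 3);
- deterrence is too costly for the leader, and [3] finds no pure equilibrium.

## III. The Game with Two Strong Agents

Let
$$B_1=\frac r{n-1}-\frac rn,\qquad B_2=\frac r{n-2}-\frac rn\quad(n\ge3).$$
In this section we assume
$$n=2\qquad\text{or}\qquad\beta_3(E_1-E_n+B_2)<w^2. \tag{W}$$
We call Agents $3,\dots,n$ *weak*. Condition (W) does not restrict $\beta_1$ or $\beta_2$.

Suppose the leader chooses $a\ge0$. Joining it requires a lead of at least $L=(a-w)_+$. Put $\hat a=2w+\sqrt{\beta_n(B_2-B_1)}$, with $\hat a=\infty$ if $n=2$. Define
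$$\nu(a)=2+\#\{j\ge3:\ p_j+\beta_jB_2>L^2\},$$
$$f(a)=\begin{cases}1+\#\{j\ge2:\ p_j+\beta_jB_1>L^2\},&a\le\hat a,\\ 1,&a>\hat a,\end{cases}$$
$$\sigma(a)=\begin{cases}\max\{L^2-p_{f(a)},\ \beta_{f(a)+1}B_1\},&f(a)\ge2,\\ \beta_2B_1,&f(a)=1.\end{cases}$$

Here $\nu$ is the flock size of Agent 2 if it overtakes the leader, and $f$ is the leader's flock size if it does not. The advantage to Agent 2 of staying behind is measured by
$$\Phi(a)=a^2-p_1-\sigma(a)+\beta_2\left(\frac r{\nu(a)}-\frac rn\right).$$
The *tipping point* is $a^*=\inf\{a\ge0:\Phi(a)>0\}$. The function $\Phi$ has $O(n)$ linear or quadratic pieces, so $a^*$ can be computed explicitly. Set $f^*=f(a^*)$ and
$$T_F=\beta_1(E_1-r/f^*)-(a^*)^2,\qquad T_S=\beta_1(E_2-r/n)-p_2 .$$

The parameters are *nondegenerate* if $f$ is continuous at $a^*$, $T_F\ne T_S$, and, when $n\ge3$, $\Phi(\hat a)\neq0$.

**Theorem 1.** *Under (W) and nondegeneracy, the limit equilibrium exists, has nonnegative leads, and is of one of the following types.*

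**Type 1:** *One flock, with $x_j^2=p_j$ for all $j$.*

**Type 2:** *The leader travels alone, with $x_1=a^*$ and $x_j^2=p_j$ for $j\ge2$.*

**Type 3:** *The leader's flock is $\{1,\dots,f^*\}$, with $x_1=a^*$ and*
$$x_j^2=\begin{cases}p_j+\sigma(a^*),&2\le j\le f^*,\\ p_j+(a^*-2w)_+^2,&j>f^*.\end{cases}$$

**Type 4:** *One flock, ranked $2,1,3,\dots,n$, with*
$$x_1^2=p_2,\qquad x_2^2=p_2+\beta_3\Delta_1,\qquad x_j^2=p_j\quad(j\ge3).$$

*In Types 1–3 the agents are ranked by strength. The types occur as follows.*

*(1) If $p_1\le w^2$, the equilibrium is of Type 1.*

*(2) If $p_1>w^2$, it is*

- *of Type 2 if $T_F>T_S$ and $f^*=1$;*
- *of Type 3 if $T_F>T_S$ and $f^*\ge2$;*
- *of Type 4 if $T_F<T_S$.*

*Proof sketch.* The weak agents stay in $[0,w)$. For them, the company of an early agent acts as an extra prize, available from the lead $L$ onward. Agent $j$ takes an extra prize $B$ when $p_j+\beta_jB>L^2$. This determines both options of Agent 2, and hence $\Phi$. The leader then chooses between finishing first, worth $T_F$, and finishing second, worth $T_S$. ∎

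**Corollary 1.** *For $n=2$ and $w=1$, apart from boundary cases, Types 1–3 and their conditions are those of [3, Theorem 1]. Where that theorem finds no equilibrium, both leads tend to $0$ and Agent 2 finishes first.*

*Proof.* Here $\Phi(a)=a^2-p_1-\min\{L^2,\beta_2r/2\}$. For $p_1>1$, its root is $(p_1+1)/2$ if $p_1<1+\sqrt{2r\beta_2}$, and $\sqrt{p_1+\beta_2r/2}$ otherwise. The condition $T_F>T_S$ becomes $4\beta_1\Delta_1>(p_1+1)^2$ in the first case and $\beta_1(\Delta_1-r/2)>\beta_2(\Delta_1+r/2)$ in the second. ∎

**Example 1.** Take $n=3$, $w=1$, $r=0.6$, $\Delta_1=\Delta_2=1/4$, $\beta_2=7$ and $\beta_3=1$. Then $a^*=\sqrt{2.1}$ and $f^*=2$. If $\beta_1>37/3$, the leads are $(\sqrt{2.1},\sqrt{0.35},0)$. Agent 2 then flocks with both other agents, who do not flock with each other. If $\beta_1<37/3$, the leader concedes first place.

## IV. The Game with Many Strong Agents

We now drop (W). For small risk, the game can be solved for arbitrary strengths and territories, however the flocks overlap. Let
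$$\mu_j=\#\{l:|\sqrt{p_l}-\sqrt{p_j}|\le w\},\qquad \mu_j'=\mu_{j-1}+\mathbf 1\{\sqrt{p_{j-1}}-\sqrt{p_j}>w\}.$$

**Theorem 2.** *Fix the strengths and territories, and suppose no two of the numbers $\sqrt{p_j}$ differ by exactly $w$. For all sufficiently small $r$, the limit equilibrium exists and ranks the agents by strength. Agent $j$ has flock size $\mu_j$ and lead $\sqrt{\pi_j}$, where*
$$\pi_n=0,\qquad \pi_{j-1}=\pi_j+\beta_j\left(\Delta_{j-1}+\frac r{\mu_j}-\frac r{\mu_j'}\right).$$

*Proof sketch.* Near the cascade, Agent $j$ can profitably overtake only Agent $j-1$. Doing so changes its flock size from $\mu_j$ to $\mu_j'$, and the recursion makes it indifferent. ∎

At high risk, everyone stays within one window. An agent arriving exactly one window behind the front then makes further overtaking unprofitable. The threat of this move leads to a dependence on parity.

**Theorem 3.** *Let $n\ge3$, $D=E_1-E_n$ and $v_j=\beta_jD$. Suppose*
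$$w<\frac{v_2}{4w}<\sqrt{v_1}<\frac{v_n-w^2}{2w},\qquad r>n(n-1)\Big(1+\frac{\beta_1}{\beta_n}\Big)D .$$
*Suppose also that $E_2-E_n$ is sufficiently small in terms of the strengths, $w$ and $D$. For all large $M$, every pure SPE has a single flock, and:*

*(1) If $n$ is odd, Agent 1 finishes first and Agent 2 last. Moreover $x_2=x_1-w$, and $x_1\to v_2/(4w)$ as $M\to\infty$.*

*(2) If $n$ is even, Agent 2 finishes first and Agent 1 last, with $x_1=0$ and $x_2=w$.*

*Proof sketch.* The last mover overtakes whenever the window leaves room. Its predecessor can therefore win only by using up the window, and it gives up when that costs too much. The agent before that can then win cheaply. These roles alternate all the way back to the leader. ∎

For every $n$, the first chain of inequalities holds with $w=D=1$, $\beta_1=900$ and $\beta_2,\dots,\beta_n\in[90,100]$.

The conclusion of [3] asserts that no agent arrives after $t_o$ in the $n$-agent game. With fine time steps this fails for three agents.

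**Proposition 1.** *Let $n=3$, $w=1$, $r=6$, $(\beta_1,\beta_2,\beta_3)=(20,16,1)$, $\Delta_1=3.6$ and $\Delta_2=0.001$. Along every sequence of pure SPEs, $t_1\to t_o+1/5$ as $M\to\infty$.*

*Proof sketch.* If the leader is punctual, Agent 2 leaves its flock and relies on Agent 3 to travel between them. By arriving late, the leader removes this possibility and keeps all three together. ∎

## V. Discussion

Table I compares the results.

**Table I. Equilibria of the flock formation game.**

| | [3, Thm. 1] | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|---|
| Agents | 2 | any $n$ | any $n$ | $n\ge3$ |
| Main restriction | none | (W) | small $r$ | stated high-risk region |
| Overlapping flocks | no | possible | possible | no |
| Leader's rank | 1 | 1 or 2 | 1 | 1 or $n$ |

The weak agents in Theorem 1 affect the contest for first place in two ways. They raise the price Agent 2 pays to stay near the leader, through $\sigma$. They may also decline to follow Agent 2 when it overtakes, which helps the leader through $\nu$.

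Some restriction such as (W) is necessary in Theorem 1. The outcomes in Theorem 3 and Proposition 1 belong to none of its four types.

## VI. Conclusion

We extended the two-agent classification of [3] to any number of additional weak agents, and solved the game for small risk at all but finitely many windows. We also found two effects absent from the two-agent game: dependence on parity and deliberate lateness.

These results do not cover all parameters. The general game with three or more strong agents remains open. We also do not know whether late arrival can occur when the time step equals the window, as in the discrete-time game of [3].

## Appendix

Throughout, $h$ is small, and $o(1)$ refers to $h\to0$, uniformly over bounded histories. Real numbers used as deviations are rounded to the grid.

### A. Ordered contests

In an *ordered contest*, Agents $s,\dots,n$ choose in turn from a grid interval $X\subset[-R,R]$ that contains $0$ and has largest point $z$. There are nondecreasing functions $G_s,\dots,G_n$ on $X$ with $G_k\ge G_{k+1}+e$ for some $e>0$. If Agent $j$ plays $x$ and $k-s$ contestants finish ahead of it, its utility is within $\delta$ of $\beta_jG_k(x)-x^2$. We also require
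$$\beta_jG_s(z)-z^2\le\beta_jG_n(0)\qquad(j>s). \tag{1}$$

Put $\theta=\delta+2Rh$, $V_n=\max_X(\beta_nG_n(x)-x^2)$, and
$$V_j=\max_{x\in X}\min\{\beta_jG_j(x)-x^2,\ V_{j+1}+(\beta_j-\beta_{j+1})G_j(x)\}. \tag{2}$$

Let $A_j=\beta_jE_j-p_j$, so that $A_j=A_{j+1}+(\beta_j-\beta_{j+1})E_j$. Taking $x=0$ in (2) shows inductively that $V_j\ge\beta_jG_n(0)$, and that
$$G_k\ge E_k-\rho\ \text{ for all }k\quad\Longrightarrow\quad V_j\ge A_j-\beta_j\rho. \tag{3}$$

**Lemma 1.** *Let $\theta$ be sufficiently small in terms of $n$, $e$ and the strengths. In any pure SPE, put $q_j=G_j(x_j)$. Then, with constants depending only on $n$:*

*(a) The contestants are ranked by strength.*

*(b) $U_j=V_j+O(\theta)$.*

*(c) If $G_j(x)\ge q_j+e$, then $U_j\ge\beta_jG_j(x)-x^2-O(\theta)$.*

*(d) With $\ell_j=\min\{x^2:G_j(x)=q_j\}$,*
$$x_j^2=\max\{\ell_j,\ x_{j+1}^2+\beta_{j+1}(q_j-q_{j+1})\}+O(\theta),$$
*where the second entry is omitted for $j=n$.*

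*Proof.* We use induction on the number of contestants. One contestant is immediate. After Agent $s$ plays $x$, the others play an ordered contest with
$$G_k^x(y)=\begin{cases}G_k(y),&y\le x,\\ G_{k-1}(y),&y>x.\end{cases}$$
Its values are at least the $V_j$, because (2) is monotone in the $G_k$.

**Step 1: $U_j\ge V_j-\delta_j$, where $\delta_j=(2(n-j)+1)\delta$.** For $j>s$, this holds by induction after every move of Agent $s$. Let $\xi_j$ attain $V_j$, and let
$$Y=\{x:\beta_jG_s(x)-x^2\ge V_j-\delta_j-\delta\text{ for some }j>s\}.$$
Then $\xi_j\in Y$ for $j>s$. Suppose Agent $s$ plays $\bar x=\max(Y\cup\{\xi_s\})$. A later Agent $j$ would get less than $V_j-\delta_j$ by exceeding $\bar x$, so none does. Thus Agent $s$ gets at least $\beta_sG_s(\bar x)-\bar x^2-\delta$.

If $\bar x=\xi_s$, this is at least $V_s-\delta$. Otherwise, for some $j>s$, it is at least
$$V_j+(\beta_s-\beta_j)G_s(\bar x)-\delta_j-2\delta .$$
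Since $\xi_l\le\bar x$, (2) gives $V_l-V_{l+1}\le(\beta_l-\beta_{l+1})G_s(\bar x)$. Summing over $s\le l<j$ shows that the last display is at least $V_s-\delta_s$.

**Step 2: it suffices to prove (a), (b) and**
$$\beta_{j+1}q_j-x_j^2\le U_{j+1}+O(\theta)\qquad(j<n). \tag{4}$$
Indeed, these give $V_j\le V_{j+1}+(\beta_j-\beta_{j+1})q_j+O(\theta)$. At a point as in (c), the second entry of (2) therefore exceeds $V_j$. So the first entry is at most $V_j$, which proves (c).

In (d), the inequality "$\ge$" follows from (4). The inequality "$\le$" follows by evaluating (2) at a point attaining $\ell_j$. For $j=n$, both (c) and (d) follow from (b) and the definition of $V_n$.

**Step 3: the induction.** Let $x=x_s$. By induction the followers are ranked by strength. So for some $k\ge s$, exactly Agents $s+1,\dots,k$ are ahead of Agent $s$. Put $q=G_k(x)$.

For $j>k$ we have $G_j^x(x_j)=G_j(x_j)$. Evaluate (2) at $x_j$ and use (4) in the subgame. Working down from $j=n$, we obtain $U_j\le V_j+O(\theta)$ for all $j>k$.

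If $k<n$, we claim that
$$\beta_{k+1}q-x^2\le U_{k+1}+O(\theta). \tag{5}$$
For $x<z$, apply (c) in the subgame at $x+h$, where $G^x_{k+1}(x+h)\ge q\ge q_{k+1}+e$. For $x=z$, use (1), Step 1 and $V_{k+1}\ge\beta_{k+1}G_n(0)$.

Put $d_l=V_l-(\beta_lq-x^2)$. Evaluating (2) at $x$, with (5) if $k<n$, gives $d_k\ge-O(\theta)$. For $l<k$ we have $G_l(x)\ge q+e$, so
$$d_l\ge\min\{\beta_le,\ d_{l+1}+(\beta_l-\beta_{l+1})e\}.$$
If $k>s$, then $d_s\ge(\beta_s-\beta_{s+1})e-O(\theta)$. Since $U_s\le V_s-d_s+\delta$, this contradicts Step 1.

Hence $k=s$, which proves (a). The upper bounds just obtained and Step 1 prove (b). Finally, (5) is the remaining case of (4). ∎

**Lemma 2.** *Consider an ordered contest with $\delta=0$, fixed $e$, $X=[0,w]\cap h\mathbb Z$ and $G_k=E_k-\rho+g$. Suppose $0\le g\le B$, where $B\ge e$, and $g=0$ below a grid point $L\ge0$.*

*(i) If $x_j\ge L$, then $L^2\le p_j+\beta_jB+o(1)$.*

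*(ii) Suppose $L\in X$ and $g=B$ from $L$ onward. If $x_j<L$, then $x_j^2=p_j+o(1)$ and $L^2\ge p_j+\beta_jB-o(1)$. If $k$ is the last contestant with $x_k\ge L$, then*
$$x_j^2=p_j+\max\{L^2-p_k,\beta_{k+1}B\}+o(1)\qquad(j\le k).$$

*(iii) Suppose instead that $L+h\in X$, $g=B$ from $L+h$ onward, and $g(L)\le B-e$. If $x_j\le L$, then $L^2\ge p_j+\beta_jB-o(1)$.*

*Proof.* Part (i) follows from Lemma 1(b) and (3). The leads in (ii) follow from Lemma 1(a,d), working down from Agent $n$.

For the lower bounds on $L^2$, apply Lemma 1(c) at $L$ in (ii) and at $L+h$ in (iii). This gives
$$U_j\ge\beta_j(E_j-\rho+B)-L^2-o(1).$$
In (iii), this excludes $x_j=L$. So in both cases $x_j<L$, and Lemma 1(a,d) gives $U_j=\beta_j(E_j-\rho)-p_j+o(1)$. Comparing the two expressions proves the bounds. ∎

### B. Proof of Theorem 1

Write $a=x_1$ and $b=x_2$, and take $e=\min\{B_1,\Delta_1,\dots,\Delta_{n-1}\}$. For $n\ge3$, (W) implies $p_2+\beta_3B_2<w^2$. For $n=2$, statements about weak agents are vacuous.

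**Step 1: reduction to ordered contests.** Suppose the earlier weak agents are in $[-w,w]$. We show by backward induction that a weak Agent $j$ chooses $|x_j|<w$. At $0$, it has all weak agents in its flock and gets at least $\beta_j(E_n-r/(n-2))$. With $|x_j|\ge w$, it gets at most $\beta_j(E_1-r/n)-w^2$, which is smaller by (W).

Suppose further that $a,b\ge-w$ and that the earlier weak agents are in $[0,w]$. Then no weak agent chooses a negative lead. Otherwise, consider the lowest-ranked weak agent. Moving to $0$ would not worsen its rank or remove anyone from its flock, and would lower its cost.

If $a\ge0$, Agent 2 does not choose $b<0$. It would finish last, and $b=0$ gives at least as large a flock at no cost.

Thus, for $a,b\ge0$, the SPE restricts to an SPE of an ordered contest among the weak agents on $[0,w]$, with
$$G_k(x)=E_{k-\#\{i\le2:\,x_i<x\}}-\frac r{n-2+\#\{i\le2:\,x_i\le x+w\}}.$$
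Likewise, the best choice of Agent 2 in $[0,w]$, with the SPE continuations, forms an SPE of an ordered contest among Agents $2,\dots,n$, with
$$G_k(x)=E_{k-\mathbf 1\{x>a\}}-\frac r{n-\mathbf 1\{x<L\}}. \tag{6}$$
In both cases $\delta=0$, and (1) follows from (W).

**Step 2: $a<w$.** If $a\le-w$, the leader does not finish first. For $n\ge3$ the weak agents are ahead of it, and for $n=2$ Agent 2 prefers $a+h$ to any $b\le a$. Whenever $|a|\ge w$ and the leader is not first,
$$U_1\le\beta_1(E_2-r/n)-w^2<T_S. \tag{7}$$

If $-w<a<0$, Agent 2 prefers $0$ to any $b\le a$. The leader then finishes last and gets less than $\beta_1(E_n-r/n)$.

If $0\le a<w$, then $b=w$ gives Agent 2 first place and flock size $n$, so it does not choose $b>w$. All agents form one flock. In particular, $a=0$ is better for the leader than any $a\in(-w,0)$.

Continue with $0\le a<w$, let $k$ be the leader's rank, and apply Lemma 1 to (6). Part (d) gives $x_j^2=p_j+o(1)$ for $j>k$. With $p_0=\infty$, we have
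$$p_k-o(1)\le a^2\le p_{k-1}+o(1). \tag{8}$$
For $k<n$, the lower bound is part (c) for Agent $k+1$ at $a+h$. For $k>1$, the upper bound follows from part (b) and (3) for Agent $k$, which obtains $E_{k-1}$ with a lead above $a$.

The sequence $\beta_1E_k-p_k$ is strictly decreasing. Hence a leader that is not first gets at most $T_S+o(1)$, and approaches this value only if $k=2$ and $a^2\to p_2$. By (8), it can approach $T_S$ by taking $a^2$ slightly above $p_2$. When $k=2$ and $a^2\to p_2$, part (d) gives $x_2^2\to p_2+\beta_3\Delta_1$, which is Type 4.

**Step 3: $a\ge w$ and Agent 2 overtakes.** For any $b>a$, Lemma 2(i) with $B=B_2$ bounds the flock size of Agent 2 by $\nu(a-o(1))$. For $b=a+h$, Lemma 2(iii) shows that it is at least $\nu(a+o(1))$. This lower bound is trivial when $L\ge w$, since then $\nu=2$. The best utility from overtaking is therefore
$$\beta_2(E_1-r/\nu(a))-a^2, \tag{9}$$
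up to an $o(1)$ error and an $o(1)$ shift in the argument of $\nu$.

**Step 4: $a\ge w$ and Agent 2 stays behind.** First let $L\le w$. Any $b\in(w,a]$ is worse than $b=w$, so Lemma 2 applies to (6) with $B=B_1$. The leader's flock is $\{1,\dots,k\}$, where $f(a+o(1))\le k\le f(a-o(1))$, and Lemma 2(ii) gives all the leads. At a threshold $L^2=p_j+\beta_jB_1$, both adjacent formulas for $\sigma$ equal $\beta_jB_1$. Hence Agent 2 gets
$$\beta_2(E_2-r/n)-p_2-\sigma(a)+o(1). \tag{10}$$

Now let $L>w$, so that no weak agent reaches the leader. The best $b\in[0,w]$ leaves the leader alone and gives $x_j^2=p_j+o(1)$ for $j\ge2$. Agent 2 then gets $\beta_2(E_2-r/(n-1))-p_2+o(1)$.

Since $p_2<w^2$, a choice $b\in(w,a]$ can match this only with flock size $n$. That requires $b\ge L$ and $x_n\ge b-w$. Apply Lemma 2 to the weak agents, with a step of height $B_2-B_1$ at $b-w$. It shows that such a choice exists if $a<\hat a-o(1)$, and does not exist if $a>\hat a+o(1)$. In the first case, the best such choice is $b=L$. It gives Agent 2 the utility $\beta_2(E_2-r/n)-L^2$, with
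$$x_j^2=p_j+(a-2w)^2+o(1)\qquad(j\ge3).$$

For $L>w$ and $a\le\hat a$, we have $\sigma(a)=\min\{L^2-p_2,\beta_2B_1\}$. So comparing the two options again gives (10), with the same bounds on the leader's flock. Within $o(1)$ of $\hat a$, the term $\sigma(a)$ may be replaced by a value between its one-sided limits at $\hat a$.

**Step 5: the leader's choice.** Up to the stated errors, (10) minus (9) equals $\Phi(a)$. For $a<w$ we have $\Phi(a)=a^2-p_1$, so by (8) its sign again decides whether the leader finishes first.

The function $\sigma$ is continuous except for a possible upward jump at $\hat a$. On each piece it is constant, or equal to $L^2$ minus a constant. The function $\nu$ is nonincreasing and equals $2$ on $[2w,\infty)$. Thus $\Phi$ is strictly increasing on $[0,\hat a]$ and on $(\hat a,\infty)$. At $\hat a$ it is left-continuous and can only jump down.

Since $\Phi(\hat a)\ne0$, it follows that $a^*\neq\hat a$. Also, $\Phi$ is positive just above $a^*$, and is bounded above by a negative constant on $[0,a^*-\varepsilon]$ for each $\varepsilon>0$.

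Consequently the leader finishes first only if $a\ge a^*-o(1)$, and it does so for any fixed $a$ slightly above $a^*$. The function $f$ is nonincreasing and constant near $a^*$. So the best first-place utility tends to $T_F$, and is approached only if $a\to a^*$.

If $T_F<T_S$, Step 2 gives Type 4. If $T_F>T_S$, Steps 2 and 4 give the stated leads and flocks. Finally, $p_1\le w^2$ implies $a^*=\sqrt{p_1}$, $f^*=n$, $\sigma(a^*)=0$ and $T_F-T_S=(\beta_1-\beta_2)\Delta_1>0$. This is Type 1. ∎

### C. Proof of Theorem 2

Assume $r\le1$, and fix a multiple $R$ of $w$ with $R^2>\beta_1(E_1-E_n+1)$. No SPE move leaves $[-R,R]$. The subgame starting with Agent $j$ is an ordered contest with $\delta=\beta_1r$ and
$$G_k(x)=E_{k-\#\{i<j:\,x_i<x\}}\ge E_k .$$

Call its history *regular* if $|x_i-\sqrt{p_i}|\le\eta$ for all $i<j$. We choose $\eta$ small, then $r$ small, then $h$ small. In particular, moving the points $\sqrt{p_i}$ by $2\eta$ changes neither their order nor which pairs are within $w$, and $4\eta<w$.

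**Step 1: play after a regular history.** Suppose Agent $l\ge j$ overtakes an Agent $i<j$, and take $i$ least. Then
$$U_l\le\beta_lE_i-p_i+O(\eta)=A_l-\sum_{t=i}^{l-1}(\beta_{t+1}-\beta_l)\Delta_t+O(\eta).$$
The sum is positive unless $l=i+1$, while $U_l\ge A_l-O(\theta)$ by Lemma 1(b) and (3). So the only possible overtaking is of Agent $j-1$ by Agent $j$. The same bound shows that nobody else overtakes after Agent $j$ deviates to $x_{j-1}+h$.

In all these cases, Lemma 1(a,d) gives $x_l=\sqrt{p_l}+O(\sqrt\theta)$ for $l>j$. If Agent $j$ stays behind in the SPE, the same holds for $l=j$, and its flock size is $\mu_j$.

If it overtakes, part (d) gives $x_j^2=x_{j-1}^2+O(\theta)$, because $p_j+\beta_{j+1}\Delta_{j-1}<p_{j-1}$. Its flock size is then $\mu_j'$, and its utility is at most
$$J_j=\beta_j(E_{j-1}-r/\mu_j')-x_{j-1}^2 .$$
It can always obtain $J_j-o(1)$ by playing $x_{j-1}+h$.

**Step 2: the exact leads.** Put $S_j=\beta_j(E_j-r/\mu_j)-\pi_j$, so that
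$$S_j-J_j=x_{j-1}^2-\pi_{j-1}. \tag{11}$$
We prove two statements at every regular history, by backward induction. Agent $j$ can obtain $S_j-o(1)$. If it stays behind in the SPE, then $x_j^2=\pi_j+o(1)$.

For $j=n$, both follow by considering the lead $0$. Let $j<n$. Since $\pi_j=p_j+O(r)$, the lead $\sqrt{\pi_j+\varepsilon}$ keeps the history regular for small $\varepsilon>0$. By (11) and induction, Agent $j+1$ then stays behind. So Agent $j$ gets $S_j-\varepsilon-o(1)$, which proves the first statement.

If Agent $j$ stays behind in the SPE, Step 1 shows that the history remains regular and that Agent $j+1$ stays behind too. Induction and (11) give $x_j^2\ge\pi_j-o(1)$. The first statement gives the reverse inequality.

By Lemma 1(a,d), the equilibrium path is regular and ranked by strength. Hence $x_j\to\sqrt{\pi_j}$ for all $j$. ∎

### D. Proof of Theorem 3

Put $R=\sqrt{v_1}$, $\eta=E_2-E_n$ and $\gamma=v_n-2Rw-w^2>0$. Note that $\beta_j\Delta_1=v_j-\beta_j\eta$. Take $\eta$ so small that
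$$2\beta_2\eta<\gamma,\qquad 4w^2<\beta_2\Delta_1,\qquad(\sqrt{\beta_1\eta}+w)^2<\beta_n\Delta_1 .$$

**Step 1: one flock.** Suppose $|x_1|\le R$ and the leads so far span at most $w$. By backward induction, the final leads do too. Indeed, copying $x_1$ gives Agent $j$ at least $\beta_j(E_n-r/n)-v_1$. Increasing the span beyond $w$ gives at most $\beta_j(E_1-r/(n-1))$, which is smaller by the bound on $r$.

The leader prefers $0$ to any $|x_1|>R$. We may therefore restrict the span to $w$ and drop the constant risk term.

**Step 2: two observations.** Suppose Agent $i$ alone holds the smallest lead $y$, and the largest lead is $b$.

(O1) *If $b=y+w$, Agent $i$ finishes last.* A later agent finishing last would be at $y$. By moving to $y+h$, it could gain a rank at cost $O(h)$.

(O2) *If $b<y+w$ and $(y+w)^2-(b-w)_+^2<\beta_n\Delta_1$, the next mover finishes first and Agent $i$ last. Unless the next mover is Agent $n$, it plays $y+w$.* Playing $y+w$ secures first place and beats every outcome without first place. So the next mover finishes first. If it is not Agent $n$ and plays below $y+w$, the same argument applies to its successor, a contradiction. Now use (O1).

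**Step 3: the leader plays $a\in[w,R]$.** Put $c=a+w$, so that $c^2-a^2\le v_n-\gamma$. Consider a history $a=x_1<\dots<x_j=b<c$ with $j<n$, and put $\psi(b)=c^2-(b-w)^2$.

*Claim A. If $j+1<n$ and Agent $j+1$ does not finish first, then it plays $b-w$ and finishes last, and Agent $j$ finishes first.*

Let $y$ be its move. Comparison with $c$ gives $\psi(b)\ge v_n-\beta_n\eta$, so $a^2-(b-w)^2\ge\gamma-\beta_n\eta$. Comparison with $b-w$ gives $y^2-(b-w)^2\le\beta_2\eta$. Hence $y<a$, and
$$(y+w)^2-(b-w)^2\le v_n-\gamma+\beta_2\eta<\beta_n\Delta_1 .$$
If $y>b-w$, then (O2) makes Agent $j+1$ last, so $b-w$ would have been better. Thus $y=b-w$. Nobody can then overtake Agent $j$, and (O1) completes the claim.

*Claim B. If $n-j$ is odd, Agent $j$ does not finish first. If $n-j$ is even, it finishes first when $\psi(b)>v_{j+1}$, and does not when $\psi(b)<v_{j+1}$.*

We use backward induction, together with the bound
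$$(b+h)^2-(b-w)^2\le v_n-\gamma+O(h)<\beta_n\Delta_1. \tag{12}$$
For $j=n-1$, (12) makes Agent $n$ overtake.

Let $j<n-1$. If $\psi(b)<v_{j+1}$, Agent $j+1$ prefers $c$ to finishing last at $b-w$. By Claim A, it finishes first.

Suppose $n-j$ is even and $\psi(b)>v_{j+1}$. By induction, Agent $j+1$ can finish first only by playing $c$, which is worse than $b-w$. By Claim A, Agent $j$ finishes first.

Suppose $n-j$ is odd and $\psi(b)\ge v_{j+1}$. Then $\psi(b+h)>v_{j+2}$. So $b+h$ secures first place for Agent $j+1$, either by induction or because $b+h=c$. By (12), this beats every outcome without first place. The claim follows.

**Step 4: the leader's choice.** If $a<w$, Agent 2 can secure first place at $a+w$. This costs less than $4w^2<\beta_2\Delta_1$ when $a\ge-w$, and it is the cheapest allowed move otherwise. So the leader is not first.

A leader that is not first gets less than $\beta_1E_n$ if $a^2>\beta_1\eta$. If $a^2\le\beta_1\eta$, then (O2) shows that it gets $\beta_1E_n-a^2$. Its unique best choice without first place is therefore $a=0$.

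Now apply Claim B with $j=1$ and $\psi(a)=4aw$. If $n$ is even, no $a\le R$ secures first place. So $a=0$, and (O2) gives statement (2).

If $n$ is odd, first place requires $a\ge v_2/(4w)$, and is secured by every $a\in(v_2/(4w),R]$. As $v_2/(4w)<R$, a lead just above this threshold beats $a=0$. Thus $a\to v_2/(4w)$, and Claim A gives statement (1). ∎

### E. Proof of Proposition 1

Measure utility by $U_i/\beta_i+r-E_2$. The three ranks contribute $3.6$, $0$ and $-0.001$. Flock sizes $1,2,3$ contribute $0,3,4$. Travel costs $x_i^2/\beta_i$. An agent that is not first gets at most $4$. Write $a=x_1$ and $b=x_2$.

If $-0.3\le a<b\le1.3$, Agent 3 gets more than $4$ at $\max\{b+h,0\}$. So for $a\ge-0.3$, Agent 2 can finish first only with $b>1.3$.

**Case (1): $a>-0.2$.** For $a\le0.85$, let Agent 2 play $b=\min\{a+2,1.9\}>1.8$. At $b-1$, Agent 3 gets $4-(b-1)^2$, which exceeds both $3$ and $6.6-b^2$. So Agent 3 stays behind Agent 2 and in its flock.

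For $a>0.85$, let Agent 2 play $b=a+1$. At $a$, Agent 3 gets $3.999-a^2>6.6-b^2$, so it does not overtake. In both situations, Agent 2 can secure at least $6.6-b^2/16$.

For $a\le5$ this exceeds $4$, so Agent 2 finishes first in the SPE. If $a\le0.3$, Agent 2 is then outside the leader's flock, and the leader gets at most $3$. If $0.3<a\le5$, the leader gets at most $4-0.09/20=3.9955$.

For $5<a\le8.5$, the leader can exceed $3.6$ only by finishing first with a companion. Agent 3 always has $|x_3|<3$, by comparison with $0$. The companion would therefore be Agent 2, with utility at most
$$4-(a-1)^2/16<6.6-(a+1)^2/16 .$$
This is less than it can secure. For $a>8.5$, the leader gets at most $7.6-8.5^2/20<3.9955$.

**Case (2): $a<-0.3$.** The leader is not first, since Agent 3 would otherwise gain by playing $a+h$. So the leader gets at most $3.9955$.

**Case (3): $-0.3\le a\le-0.2-\varepsilon$.** Suppose Agent 2 finishes first with a companion. As $b>1.3$, the companion is Agent 3, and $x_3\ge b-1$.

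If $x_3>a+1$, Agent 3 gets at most $3-0.49$, whereas $0$ gives it $3$. Otherwise $b\le1.8-\varepsilon$, and overtaking gives Agent 3 at least $6.6-(b+h)^2>4-(b-1)^2$. Both possibilities contradict its optimality.

First place is therefore worth at most $3.6$ to Agent 2. Playing $0$ makes Agent 3 play $h$ and gives Agent 2 exactly $4$. This is its unique best move, and the leader gets $3.999-a^2/20$.

This utility increases to $3.997$ as $a\uparrow-0.2$, which exceeds the bounds in Cases (1) and (2). Since $\varepsilon>0$ is arbitrary, $x_1\to-0.2$. ∎
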